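# An Energy Proof of the Gaussian-Process Dynamics of Diagonal Expectation Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution for expectation propagation (EP) rests on the Gaussianity of the error that the linear module passes to the denoiser. Xiao and Slock formulated this property for diagonal EP under variance-profile Gaussian measurements as a finite-time theorem with five assertions. We give a short proof based on one integration by parts and one energy estimate, without conditioning on the history or using a local law. Their paper describes the recursion in two inequivalent ways. When the precisions are deterministic state-evolution quantities, we prove all five assertions under weaker assumptions. When they are computed from sample posterior variances, we show that the theorem is false and prove a corrected version with one additional term.

**Index Terms.** Expectation propagation, variance profile, state evolution, Dyson equation, Poincaré inequality.

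## I. Introduction

### A. Motivation

Compressed sensing, multiuser detection and Bayesian regression all require recovering a signal $x$ from measurements $y=Ax+w$. EP does this by alternating a regularized least-squares solve with a scalar denoiser. Its performance can be predicted once the law of the denoiser input is known.

Xiao and Slock [1] studied this law for diagonal EP when $A$ has independent Gaussian entries of unequal variances. Their general finite-time dynamic theorem [1, Theorem 3] asserts that each coordinate sees a Gaussian process whose covariance depends on the variance profile. Their argument combines conditioning on the history, a matrix Dyson equation for correlated matrices, Schur complements, two-resolvent estimates and a weak-dependence law. This paper gives a direct proof.

### B. Proof Strategy and Main Technical Difficulty

The difficulty is that the iterates depend on the matrix that multiplies them. To compute $(A^{\mathsf T}u)_j$, we first average $u$ over the $j$th column. The result, denoted $(\mathcal Cu)_j$, is exactly Gaussian given the other columns. Averaging over rows gives an analogous operator $\mathcal R$. For vectors with moderate gradients, one integration by parts yields
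$$\langle u,Am\rangle=\langle u,\mathcal Rm\rangle+\langle\mathcal Cu,m\rangle+o(1).$$
We insert this identity into the normal equations. The distance from the solution to its Gaussian candidate is then at most a fraction of itself, so it vanishes.

### C. Related Work

Conditioning proofs of state evolution were developed for approximate message passing (AMP) in [2] and for EP with invariant matrices in [3], [4]. The role of divergence-free denoisers is known from these works and from [5].

For variance profiles, the closest result besides [1] is the leave-one-out theory of Bao, Han and Xu [6]. It covers AMP and the ridge estimator, which is essentially the first EP step. Dyson equations for such profiles are classical [7]. Celentano et al. [8] treat successive saddle-point updates with i.i.d. matrices and obtain reaction terms in the span of earlier iterates, as in Theorem 2 below. Self-averaging of EP cavity variances is studied under freeness assumptions in [9].

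Averaging a residual over one column, with the error controlled by the Stein and Poincaré formulas, is an idea of Bellec and Zhang [10]. Related cavity constructions appear in [11], [12]. The identity above is a finite-dimensional form of the creation–annihilation decomposition in free probability [13]; see also [14]. Reading a matrix diagonal with random signs comes from [15]. The error recursion and the regression in assertion 4) are from [1].

### D. Contributions

The theorem of [1] concerns a "predictable-precision" recursion. In Sections IV-D and V of [1], its precisions belong to a reference environment and carry no additional information about $A$. In Section VII-B, they are computed from sample posterior variances. We treat both descriptions.

First, for the former, we prove all five assertions with an explicit covariance kernel. Only a second moment of the prior and an upper bound on the profile are needed. The reference value of the posterior variance is not written out in [1], and we take its state-evolution mean.

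Second, for the latter, we give a counterexample to the Gaussian law, so no proof exists under that description. We then show that adding a linear combination of earlier errors repairs the conclusion.

### E. Organization

Section II contains four lemmas, Section III defines the recursion, and Section IV states the results. Section V completes the proof of the dynamic theorem. Section VI and the Appendix concern sample variances and are not used in that proof.

## II. Preliminaries

### A. Notation

Let $M/N\to\delta\in(0,\infty)$, and let $\sigma=(\sigma_{ij})$ be a deterministic $M\times N$ matrix with $0\le\sigma_{ij}\le C/N$. Constants do not depend on $N$. We generate the data from independent standard Gaussians:
$$A_{ij}=\sqrt{\sigma_{ij}}\,G_{ij},\qquad w_i=G_{i0},\qquad x_j=F(G_{0j}),\qquad \mathbb Ex_j^2<\infty .$$
The Jacobian with respect to $G$ is $\nabla$. The operator $\mathbb E_j$ integrates out column $j$ of $G$, including $x_j$. The operator $\mathbb E^i$ integrates out row $i$, including $w_i$. Lemmas 1–3 also hold with rows and columns exchanged.

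Products and quotients of vectors are coordinatewise. For sequences of random vectors in $\mathbb R^M$ or $\mathbb R^N$, set
$$\|a\|_N^2=\|a\|^2/N,\qquad \langle a,a'\rangle=\mathbb E[a^{\mathsf T}a']/N,\qquad \|a\|_*=\limsup_N\langle a,a\rangle^{1/2}.$$
We write $a\approx a'$ if $\|a-a'\|_*=0$. This implies $a=a'+o_p^{\ell_2}(1)$ in the notation of [1]. Limits and closures refer to $\|\cdot\|_*$.

We use the following standard facts [16]–[18].

- Gaussian integration by parts: $\mathbb E[G_{ij}f]=\mathbb E\,\partial_{ij}f$.
- The Poincaré inequality: $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
- All moments of $\|A\|$ are bounded, and $\mathbb P(\|A\|>C_0)\to0$ for some $C_0$.
- For positive semidefinite matrices, $\|S^{1/2}-S'^{1/2}\|^2\le\|S-S'\|$.

Put $\bar A=A\,1_{\{\|A\|\le C_0\}}$. The Poincaré inequality, applied in each column or row, gives
$$\sum_j\mathbb E\|Y-\mathbb E_jY\|^2\le\mathbb E\|\nabla Y\|_F^2,\qquad \sum_i\mathbb E\|Y-\mathbb E^iY\|^2\le\mathbb E\|\nabla Y\|_F^2. \tag{1}$$

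### B. Definitions

**Definition 1 (Two classes of vectors).** The class $\mathcal L$ is the closure of the weakly differentiable $Y$ for which all moments of $\|Y\|_N+\|\nabla Y\|$ are bounded. The class $\mathcal S$ is the closure of those with $\mathbb E\|Y\|_N^4+N^{-1}\mathbb E\|\nabla Y\|_F^2=O(1)$. Vectors satisfying these bounds are called *generators*.

Both classes are vector spaces preserved by bounded deterministic multipliers. Since $\nabla Y$ has rank $O(N)$, we have $\mathcal L\subset\mathcal S$.

**Definition 2 (Coordinatewise maps).** A family $g=(g_j)$, possibly depending on $N$, is *regular* if it is equicontinuous on bounded sets and $|g_j(y)|\le C(1+|y|)$. It is *smooth* if the $g_j$ are $C^1$ and $g_j,\nabla g_j$ are uniformly bounded. A vector $Y$ is *uniformly integrable* (UI) if $\|Y1_{\{|Y|>K\}}\|_*\to0$ as $K\to\infty$.

### C. Results

**Lemma 1 (Closure and concentration).**

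(a) The class $\mathcal L$ contains $x$, $w$ and every deterministic $r$ with $\|r\|_N=O(1)$. It is preserved by $\bar A$ and $\bar A^{\mathsf T}$.

(b) Let $Y$ be a finite list of UI vectors and let $g$ be regular. Then $g(Y)$ is UI and is a limit of smooth maps of $Y$. It lies in $\mathcal L$ if $Y$ does, and $Y'\approx Y$ implies $g(Y')\approx g(Y)$.

(c) For a finite list $Y$ in $\mathcal L$, we have $\mathbb E|\Phi(Y)-\mathbb E\Phi(Y)|\to0$ uniformly over all $\Phi$ satisfying
$$|\Phi(y)-\Phi(y')|\le C(1+\|y\|_N+\|y'\|_N)\|y-y'\|_N .$$

*Proof.* (a) For $x$, approximate $F$ in Gaussian $L^2$ by bounded Lipschitz functions. The vectors $w$ and $r$ are generators. Since $\|dA\|\le CN^{-1/2}\|dG\|_F$, we have $\|\nabla(AY)\|\le C\|Y\|_N+\|A\|\|\nabla Y\|$. Thus $A$ preserves generators. On generators $\bar AY\approx AY$, and $\bar A$ is bounded.

(b) Cutting off and mollifying gives smooth maps $g^K$ with $|g_j-g_j^K|\le1/K+C|y|1_{\{|y|>K\}}$. Smooth maps preserve generators and are Lipschitz for $\|\cdot\|_*$. Uniform integrability passes to limits because $|y'|1_{\{|y'|>2K\}}\le2|y|1_{\{|y|>K\}}+2|y-y'|$. The claims follow.

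(c) For generators, $\|\nabla\Phi(Y)\|\le CN^{-1/2}(1+\|Y\|_N)\|\nabla Y\|$, so the variance is $O(1/N)$. Cauchy–Schwarz extends the conclusion to limits. ∎

Define the column and row operators
$$(\mathcal Cu)_j=\sum_iA_{ij}\,\mathbb E_ju_i,\qquad (\mathcal Rm)_i=\sum_jA_{ij}\,\mathbb E^im_j .$$

**Lemma 2 (Splitting of the matrix).** The operators $\mathcal C,\mathcal R$ are bounded for $\|\cdot\|_*$ and preserve $\mathcal S$. For $u,u',m,m'\in\mathcal S$ and bounded deterministic $D$ of the appropriate dimension,
$$\langle D\,\mathcal Cu,\mathcal Cu'\rangle=\langle(\sigma D)u,u'\rangle+o(1),\qquad \langle D\,\mathcal Rm,\mathcal Rm'\rangle=\langle(\sigma^{\mathsf T}D)m,m'\rangle+o(1), \tag{2}$$
$$\langle u,\bar Am\rangle=\langle u,\mathcal Rm\rangle+\langle\mathcal Cu,m\rangle+o(1). \tag{3}$$

*Proof.* Given the other columns, $(\mathcal Cu)_j$ is centered Gaussian with variance at most $C\|\mathbb E_ju\|_N^2$. This gives boundedness and the fourth-moment bound. Differentiating inside and outside column $j$ gives
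$$\mathbb E\|\nabla(\mathcal Cu)_j\|^2\le\sum_i\sigma_{ij}\,\mathbb E\big(u_i^2+\|\nabla u_i\|^2\big).$$
Hence $\mathcal C$ preserves $\mathcal S$, and so does $\mathcal R$.

By continuity, it suffices to prove (2) and (3) for generators. For these, Hölder's inequality lets us replace $\bar A$ by $A$. The two sides of the first identity in (2) differ by
$$\frac1N\sum_{i,j}D_j\sigma_{ij}\,\mathbb E\big[(u_i-\mathbb E_ju_i)(u_i'-\mathbb E_ju_i')\big],$$
which is $O(1/N)$ by (1). The second identity is symmetric.

Neither $\mathbb E_ju_i$ nor $\mathbb E^im_j$ depends on $G_{ij}$, so $\mathbb E[A_{ij}\,\mathbb E_ju_i\,\mathbb E^im_j]=0$. The error in (3) is therefore
$$\frac1N\sum_{i,j}\mathbb E\big[A_{ij}(u_i-\mathbb E_ju_i)(m_j-\mathbb E^im_j)\big].$$
Integration by parts turns this into
$$\frac1N\sum_{i,j}\sqrt{\sigma_{ij}}\;\mathbb E\big[(\partial_{ij}u_i)(m_j-\mathbb E^im_j)+(u_i-\mathbb E_ju_i)\,\partial_{ij}m_j\big].$$
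By Cauchy–Schwarz and (1), it is at most $CN^{-3/2}(\mathbb E\|\nabla u\|_F^2\,\mathbb E\|\nabla m\|_F^2)^{1/2}=O(N^{-1/2})$ in absolute value. ∎

**Lemma 3 (Gaussian coupling).** Let $U=(u_1,\dots,u_k)$ be a list in $\mathcal L$ with rows $U_i\in\mathbb R^k$. Let $\Sigma_j$ be bounded deterministic covariance matrices with
$$\frac1N\sum_j\Big\|\Sigma_j-\sum_i\sigma_{ij}\mathbb E\,U_iU_i^{\mathsf T}\Big\|\to0 .$$
Then there is $\xi\approx\mathcal CU$ with $\xi_j=L_j(G_{1j},\dots,G_{Mj})^{\mathsf T}$, where $L_j$ does not depend on column $j$ and $L_jL_j^{\mathsf T}=\Sigma_j$. In particular, $\xi_j\sim\mathcal N(0,\Sigma_j)$ is independent of $x_j$, and $\mathcal CU$ is UI.

*Proof.* The vector $(\mathcal CU)_j$ has this form with a matrix $\hat L_j$ satisfying
$$\hat L_j\hat L_j^{\mathsf T}=\hat\Sigma_j:=\sum_i\sigma_{ij}(\mathbb E_jU_i)(\mathbb E_jU_i)^{\mathsf T}.$$
By (1) and approximation, $N^{-1}\sum_j\mathbb E\|U-\mathbb E_jU\|_N^2\to0$. By Lemma 1(c), $\sum_i\sigma_{ij}U_iU_i^{\mathsf T}$ concentrates uniformly in $j$. Hence $N^{-1}\sum_j\mathbb E\|\hat\Sigma_j-\Sigma_j\|\to0$.

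Take a measurable polar decomposition $\hat L_j=\hat\Sigma_j^{1/2}O_j$ with $O_jO_j^{\mathsf T}=I_k$, and put $L_j=\Sigma_j^{1/2}O_j$. Then
$$\mathbb E|\xi_j-(\mathcal CU)_j|^2=\mathbb E\|\Sigma_j^{1/2}-\hat\Sigma_j^{1/2}\|_F^2\le k\,\mathbb E\|\Sigma_j-\hat\Sigma_j\|.\qquad∎$$

**Lemma 4 (Dyson equation).** For $\gamma\in[\gamma_{\min},\gamma_{\max}]^N$ with $\gamma_{\min}>0$, the system
$$T=\frac1{\gamma+\sigma^{\mathsf T}P},\qquad P=\frac1{1+\sigma T} \tag{4}$$
has a unique positive solution $(T(\gamma),P(\gamma))$, with entries in a fixed compact subset of $(0,\infty)$. For a constant $\kappa<1$,
$$\sigma^{\mathsf T}P\le\kappa/T,\qquad \sigma T\le1/P,\qquad \|P(\gamma)-P(\gamma')\|_\infty\le C\|\gamma-\gamma'\|_N . \tag{5}$$
For the solutions at $\gamma$ and $\gamma'$, the operator $\mathcal Ky=\sigma^{\mathsf T}[PP'\,\sigma(TT'y)]$ contracts the norm $\sum_j(T_jT_j')^{1/2}|y_j|$ by the factor $\kappa$.

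*Proof.* If $0<P\le1$, then $\sigma^{\mathsf T}P\le c$ for a constant $c$. Put $\kappa=c/(\gamma_{\min}+c)$. In logarithmic coordinates with the maximum norm, the two maps in (4) have Jacobian norms $\max_jT_j(\sigma^{\mathsf T}P)_j\le\kappa$ and $\max_iP_i(\sigma T)_i\le1$. Their composition is thus a contraction of $(0,1]^M$. Changing $\gamma$ to $\gamma'$ moves this map by at most $C\|\gamma-\gamma'\|_N$. This proves existence, uniqueness and (5).

Cauchy–Schwarz and (5) give $\sigma\sqrt{TT'}\le1/\sqrt{PP'}$ and $\sigma^{\mathsf T}\sqrt{PP'}\le\kappa/\sqrt{TT'}$. Applying these in turn proves the last claim. ∎

## III. System Model and Diagonal Expectation Propagation

### A. Assumptions

The signal has i.i.d. entries distributed as a nonconstant $X$ with $\mathbb EX^2<\infty$. The matrix entries have variances $s_{ij}/M$ with $0\le s_{ij}\le s_{\max}$, and the Gaussian noise has precision $\gamma_w$. Multiplying the measurements by $\sqrt{\gamma_w}$ gives the setting of Section II with $\sigma_{ij}=\gamma_ws_{ij}/M$.

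As in [1], a vector $a$ is *admissible* if $\|a\|_N=O_p(1)$ and $\|a\|_\infty/\sqrt N\to0$ in probability. The initial precision $\gamma_0\in[\gamma_{\min},\gamma_{\max}]^N$ is deterministic. The initial mean $r^0$ is deterministic and admissible.

Let $\eta(r;\pi)$ and $v_B(r;\pi)$ be the posterior mean and variance of $X$ in Gaussian noise of precision $\pi$. They are continuous, with $v_B>0$ and $\partial_r\eta=\pi v_B$. The posterior reweights the prior by a decreasing function of $(X-r)^2$, so
$$(\eta(r;\pi)-r)^2+v_B(r;\pi)\le\mathbb E(X-r)^2 . \tag{6}$$
No further regularity of the denoiser is assumed.

### B. Error Recursion

Let $q_t,m_t,h_t,p_t$ be the errors of the incoming message, linear estimate, cavity message and denoiser output. Put $b_t=\gamma_tq_t$, $z_t=\pi_th_t$ and $(T_t,P_t)=(T(\gamma_t),P(\gamma_t))$. Starting from $q_0=r^0-x$, the recursion of [1] is
$$u_t+Am_t=w,\qquad \gamma_tm_t-A^{\mathsf T}u_t=b_t, \tag{7}$$
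$$z_t=m_t/T_t-b_t,\qquad \pi_t=\operatorname{Proj}(1/T_t-\gamma_t),\qquad p_t=\eta(x+h_t;\pi_t)-x,$$
$$b_{t+1}=p_t/v_t-z_t,\qquad \gamma_{t+1}=\operatorname{Proj}(1/v_t-\pi_t).$$
The projections are onto the compact positive intervals $[\pi_{\min},\pi_{\max}]$ and $[\gamma_{\min},\gamma_{\max}]$. The vector $v_t$ is the posterior variance used by the recursion, specified below. Let $d(\gamma)$ be the diagonal of $(A^{\mathsf T}A+\operatorname{diag}\gamma)^{-1}$, and put $d_t=d(\gamma_t)$.

## IV. Main Results

### A. Profile-Dependent State Variables

The reference model at coordinate $j$ replaces $(z_{s,j})_s$ by a vector $(\xi_{s,j})_s\sim\mathcal N(0,\Sigma_j)$ independent of $x_j$. The *predictable-precision recursion* uses
$$v_{t,j}=\mathbb E\,v_B(x_j+\xi_{t,j}/\pi_{t,j};\pi_{t,j}). \tag{8}$$
The reference inputs are $b_0^{\rm G}=b_0$ and $b_{t+1}^{\rm G}=g_t(x,\xi_t)$, where
$$g_t(x,z)=\frac{\eta(x+z/\pi_t;\pi_t)-x}{v_t}-z .$$
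Put $B^{rs}=\mathbb E[b_r^{\rm G}b_s^{\rm G}]\in\mathbb R^N$, and let $\mathcal K^{rs}$ be the operator of Lemma 4 for $\gamma_r,\gamma_s$. The covariance is defined by
$$\Sigma^{rs}=\sigma^{\mathsf T}(P_rP_s)+\mathcal K^{rs}(B^{rs}+\Sigma^{rs}). \tag{9}$$

This definition is recursive, since $B$ up to time $t$ uses $\Sigma$ only up to time $t-1$. Lemma 4 gives a unique solution with $\|\Sigma^{rs}\|_1=O(N)$, and (9) then bounds its entries. Each $\Sigma_j$ is positive semidefinite, because iterating (9) from zero preserves that property. By (6) and compactness, $v_t$ is bounded above and away from zero, so $g_t$ is regular.

### B. General Finite-Time Dynamic Theorem

**Theorem 1 (Dynamic theorem of [1]).** For the predictable-precision recursion and every fixed $t$, the following hold.

1) *Linear variance.* We have $d_t\approx T_t$.

2) *Gaussian kernel.* There are $\mathcal Z_0,\dots,\mathcal Z_t$ with $m_s\approx\gamma_sT_sq_s+\mathcal Z_s$. For each $j$, the vector $(\mathcal Z_{s,j})_{s\le t}$ is centered Gaussian and independent of $x_j$, with covariance $\zeta_j^{rs}=T_{r,j}T_{s,j}\Sigma_j^{rs}$. Moreover,
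$$\frac1N\sum_j\mathbb E\Big|\sum_i\sigma_{ij}u_{r,i}u_{s,i}-\Sigma_j^{rs}\Big|\to0 .$$

3) *Empirical law.* Let $\mathcal X_j$ be any finite history of the variables and parameters of the recursion at coordinate $j$, and let $\mathcal X_j^{\rm G}$ be its reference version. For every pseudo-Lipschitz $\Psi$ of order two,
$$\frac1N\sum_j\big(\Psi(\mathcal X_j)-\mathbb E\Psi(\mathcal X_j^{\rm G})\big)\xrightarrow{p}0 .$$

4) *Cavity decomposition.* We have $h_t\approx\mu_t+\sqrt{\tau_t}\,W_t$, where $W_{t,j}\sim\mathcal N(0,1)$ is independent of $\mathcal Z_{<t,j}$ and
$$\mu_{t,j}=\frac{\zeta_j^{t,<t}(\zeta_j^{<t,<t})^\dagger\mathcal Z_{<t,j}}{\pi_{t,j}T_{t,j}},\qquad \tau_{t,j}=\frac{\zeta_j^{tt}-\zeta_j^{t,<t}(\zeta_j^{<t,<t})^\dagger\zeta_j^{<t,t}}{(\pi_{t,j}T_{t,j})^2}.$$

5) *Regularity.* The vectors $m_t,h_t,p_t,q_{t+1},u_t$ are admissible.

The environment $\mathcal P_t$ of [1] is deterministic here. In the original units, $\Sigma_j^{rs}=\gamma_w^2\Theta_j^{r,s}$, where $\Theta_j^{r,s}$ is the deterministic equivalent of $M^{-1}\sum_is_{ij}u_{r,i}u_{s,i}$. In [1], $T$ and $\Theta$ are specified through a conditioned Dyson equation. Using the explicit equations (4) and (9) loses nothing, because 1)–3) determine $T$, $\mathcal Z$ and the empirical law up to negligible errors.

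### C. Sample Posterior Variances

The *sample-variance recursion* of [1, Section VII-B] replaces (8) by $v_{t,j}=v_B(x_j+h_{t,j};\pi_{t,j})$. As in [1, Assumption 5], this value is clipped to a compact positive interval.

**Proposition 1 (Failure of the Gaussian law).** There is a model satisfying Assumptions 1–5 of [1], with no clipping active at the steps involved, in which the sample-variance recursion satisfies $\mathbb P(N^{-1}\sum_jh_{1,j}\le-c)\to1$ for some $c>0$.

The reference value of $h_{1,j}$ in [1] is centered given the environment. Proposition 1 therefore contradicts assertion 3) for this recursion. The next theorem supplies the missing term.

**Theorem 2 (Dynamics with sample variances).** Let $r^0$ be bounded. For the sample-variance recursion, assertions 1) and 5) hold, and order-two pseudo-Lipschitz averages of the iterates concentrate around their means. There are deterministic vectors $\Lambda^{t,s}$ such that
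$$\pi_th_t=m_t/T_t-\gamma_tq_t\approx\xi_t+\sum_{s<t}\Lambda^{t,s}m_s .$$
Here $(\xi_{s,j})_{s\le t}$ is centered Gaussian and independent of $x_j$, with covariance $\sum_i\sigma_{ij}\mathbb E[u_{r,i}u_{s,i}]$.

## V. Proof of the General Finite-Time Dynamic Theorem

### A. The Linear Module

Call $b\in\mathcal L$ *extrinsic* if $b\approx b'$ for some $b'$ with $\mathbb E_j[A_{ij}b_j']=0$ for all $i,j$. For such $b$, bounded deterministic $D$, and $\phi,\psi\in\mathcal S$, integrating over one column or row gives
$$\langle Db,\mathcal C\psi\rangle=o(1),\qquad \langle Dw,\mathcal R\phi\rangle=0 . \tag{10}$$

**Proposition 2 (Gaussian form of the linear solve).** Let $(u,m)$ solve (7) with deterministic $\gamma$ and extrinsic $b$, and let $(T,P)$ solve (4). Then $u,m\in\mathcal L$ and
$$m\approx T(b+\mathcal Cu),\qquad u\approx P(w-\mathcal Rm). \tag{11}$$

*Proof.* Pairing the equations in (7) with $u$ and $m$ gives $\|u\|^2+m^{\mathsf T}(\gamma m)=u^{\mathsf T}w+m^{\mathsf T}b$. Hence, for every $A$,
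$$\|u\|+\|m\|\le C(\|w\|+\|b\|). \tag{12}$$
The differentials $(du,dm)$ solve the same system with right-hand sides $dw-(dA)m$ and $db+(dA)^{\mathsf T}u$. Thus (12) also gives
$$\|\nabla u\|+\|\nabla m\|\le C(1+\|w\|_N+\|b\|_N+\|\nabla b\|).$$
So $u,m$ are generators of $\mathcal L$ when $b$ is. By linearity and (12), $u,m\in\mathcal L$ in general.

The errors
$$\phi=m-T(b+\mathcal Cu),\qquad \psi=u-P(w-\mathcal Rm)$$
lie in $\mathcal S$. Vectors in $\mathcal S$ are negligible on the event $\|A\|>C_0$, so (4) and (7) give
$$\phi/T\approx\bar A^{\mathsf T}u-\mathcal Cu+(\sigma^{\mathsf T}P)m,\qquad \psi/P\approx-\bar Am+\mathcal Rm+(\sigma T)u .$$
Pair these with $\phi$ and $\psi$, and apply (3) and (2). Up to $o(1)$,
$$\begin{aligned}\langle\phi/T,\phi\rangle&=\langle u+P\,\mathcal Rm,\mathcal R\phi\rangle=\langle\psi+Pw,\mathcal R\phi\rangle,\\ \langle\psi/P,\psi\rangle&=-\langle m-T\,\mathcal Cu,\mathcal C\psi\rangle=-\langle\phi+Tb,\mathcal C\psi\rangle .\end{aligned} \tag{13}$$
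The terms containing $w$ and $b$ vanish by (10).

Put $\alpha=\|\phi/\sqrt T\|_*$ and $\beta=\|\psi/\sqrt P\|_*$. By (2) and (5),
$$\|\sqrt P\,\mathcal R\phi\|_*\le\sqrt\kappa\,\alpha,\qquad \|\sqrt T\,\mathcal C\psi\|_*\le\beta .$$
Cauchy–Schwarz in (13) now gives $\alpha^2\le\sqrt\kappa\,\alpha\beta$ and $\beta^2\le\alpha\beta$. Since $\kappa<1$, both $\alpha$ and $\beta$ vanish. ∎

### B. Retained Variances

The vector $d(\gamma)$ does not depend on the prior. Apply Proposition 2 with $x$ a vector of independent uniform signs and $b=x$. Then $\mathbb E[x_jm_j\mid A,w]=d_j(\gamma)$, while $(\mathcal Cu)_j$ does not depend on $x_j$. Therefore
$$d_j(\gamma)-T_j=\mathbb E[x_j\phi_j\mid A,w].$$
Jensen's inequality gives $\|d(\gamma)-T\|_*\le\|\phi\|_*=0$. This proves 1).

### C. Covariance Kernel and Induction

We prove by induction on $t$ that $b_0,\dots,b_t$ are extrinsic and that $b_s\approx b_s^{\rm G}$ for $s\le t$. Here the reference variables are built from a coupling of $\mathcal C(u_0,\dots,u_{t-1})$ as in Lemma 3, with covariance (9). The claim holds for $b_0=\gamma_0(r^0-x)$.

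Assume it at time $t$. Then (11) holds for all $s\le t$, so $z_s\approx\mathcal Cu_s$.

For deterministic vectors, write $a\doteq a'$ if $\|a-a'\|_1=o(N)$. Equivalently, their normalized pairings with every bounded $D$ differ by $o(1)$. Put $\tilde\Sigma^{rs}=\sigma^{\mathsf T}\mathbb E[u_ru_s]$. Equations (11), (2) and (10) give
$$\mathbb E[m_rm_s]\doteq T_rT_s(B^{rs}+\tilde\Sigma^{rs}),\qquad \mathbb E[u_ru_s]\doteq P_rP_s\big(1+\sigma\,\mathbb E[m_rm_s]\big).$$
Thus $\tilde\Sigma$ solves (9) up to $\doteq$, and Lemma 4 yields $\tilde\Sigma^{rs}\doteq\Sigma^{rs}$. Lemma 3 then provides $\xi_s\approx z_s$ for $s\le t$, with covariance $\Sigma_j$.

By Lemma 1(b), $b_{s+1}=g_s(x,z_s)$ lies in $\mathcal L$ and $b_{s+1}\approx g_s(x,\xi_s)$. Integration by parts in column $j$ gives
$$\mathbb E_j\big[G_{ij}\,g_{t,j}(x_j,\xi_{t,j})\big]=(L_j)_{ti}\left(\frac{\mathbb E\,v_B(x_j+\xi_{t,j}/\pi_{t,j};\pi_{t,j})}{v_{t,j}}-1\right),$$
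which is zero by (8). So $b_{t+1}$ is extrinsic, and the induction is complete.

### D. Empirical Law, Cavity Decomposition and Regularity

Set $\mathcal Z_s=T_s\xi_s$. Assertion 2) follows from (11), the relation $\tilde\Sigma\doteq\Sigma$ and Lemma 1(c).

Every vector in the history lies in $\mathcal L$ and is $\approx$ its reference version. Lemma 1(c), applied to $\Phi=N^{-1}\sum_j\Psi$, gives 3). By Lemma 1(b), the history may also include regular maps of $(x,h_s)$, such as clipped posterior variances.

Since $h_t\approx\mathcal Z_t/(\pi_tT_t)$, regressing the Gaussian variable $\mathcal Z_{t,j}$ on $\mathcal Z_{<t,j}$ gives 4). When $\tau_{t,j}=0$, take any independent standard Gaussian for $W_{t,j}$.

Finally, a UI vector $a$ is admissible, because $\|a\|_\infty^2/N\le K^2/N+\|a1_{\{|a|>K\}}\|_N^2$. By (11) and Lemmas 1(b) and 3, all vectors in 5) are UI, apart from the admissible deterministic summand $T_0\gamma_0r^0$ in $m_0$. This proves Theorem 1. ∎

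## VI. Precisions Computed from Sample Variances

### A. Uniformity of the Variance Response

**Lemma 5.** We have $\mathbb E\sup_\gamma\|d(\gamma)-T(\gamma)\|_N^2\to0$, where $\gamma$ ranges over $[\gamma_{\min},\gamma_{\max}]^N$. Thus assertion 1) holds however $\gamma_t$ depends on the data.

*Proof.* Put $f_\gamma=\|d(\gamma)-T(\gamma)\|_N$, which is bounded. Section V-B applies to every deterministic sequence $\gamma$, so $\sup_\gamma\mathbb Ef_\gamma\to0$.

For $Q=(A^{\mathsf T}A+\operatorname{diag}\gamma)^{-1}$, both $\|Q\|$ and $\|AQ\|$ are bounded uniformly in $A$. Hence $\|dQ\|_F\le C\|dA\|_F$, and $f_\gamma$ is $(C/N)$-Lipschitz in $G$. Gaussian concentration [16] gives
$$\mathbb P(f_\gamma>\mathbb Ef_\gamma+\epsilon)\le e^{-c\epsilon^2N^2}.$$
By the resolvent identity and (5), $f_\gamma$ is $C$-Lipschitz in $\gamma$ for the maximum norm. A union bound over an $\epsilon$-net of size $(C/\epsilon)^N$ finishes the proof. ∎

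### B. Proof of Proposition 1

Take $M=N$, $\sigma_{ij}=1/N$ and $\gamma_0=r^0=\mathbf 1$. Let the prior density be proportional to $\exp(-x^2/2+\epsilon\cos x)$ for a small fixed $\epsilon>0$. Let all clipping intervals be $[1/2,2]$. Then $T_0=P_0=\pi_0=\theta\mathbf 1$, where $\theta=(\sqrt5-1)/2$ satisfies $1+\theta=1/\theta$.

Write $\operatorname{av}$ for the coordinate average. Vector remainders below are measured in $\|\cdot\|_N$. Their bounds hold with probability tending to one, with constants independent of $\epsilon$.

*The denoiser.* Put $y=\theta x+z_0$ and $f(y)=e^{-\theta/2}\cos(\theta y)$. Up to a constant, the posterior log-partition function is
$$\frac{\theta y^2}2+\log\mathbb E\,e^{\epsilon\cos(\theta y+\sqrt\theta Z)}=\frac{\theta y^2}2+\epsilon f(y)+O(\epsilon^2),\qquad Z\sim\mathcal N(0,1).$$
By periodicity, the remainder and each of its derivatives are $O(\epsilon^2)$ uniformly in $y$. Hence $\eta=\theta y+\epsilon f'+O(\epsilon^2)$ and $v_B=\theta+\epsilon f''+O(\epsilon^2)$. The same formula at other precisions shows that both maps are Lipschitz in $r$, as needed for the assumptions of [1]. No clipping is active, and
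$$\gamma_1=1-\frac{\epsilon f''(y)}{\theta^2}+O(\epsilon^2),\qquad b_1=-x+\frac\epsilon\theta\big[f'(y)-f''(y)(z_0-x)\big]+O(\epsilon^2).$$

*The second linear step.* Put $Q=(A^{\mathsf T}A+I)^{-1}$ and $V=Q/\theta-I$. Define
$$m_*=Q(A^{\mathsf T}w-x),\qquad z_*=m_*/\theta+x,\qquad e=z_0-z_*=V\mathbf 1 .$$
We have $m_1=Q(A^{\mathsf T}w+\tilde b)$ with $\tilde b=b_1+(1-\gamma_1)m_1$. Since $m_1=m_*+O(\epsilon)$,
$$\tilde b=-x+\epsilon k+O(\epsilon^2),\qquad k=\big[f'(y)-f''(y)e\big]/\theta .$$
By (4) and (5), $\pi_1$ is a constant vector with value $\theta+O(\epsilon)$. Therefore
$$\pi_1h_1=(1+\pi_1)m_1-\tilde b=z_*+\epsilon Vk+(\pi_1-\theta)m_*+O(\epsilon^2). \tag{14}$$

*The average.* Apply Proposition 2 and the covariance computation of Section V-C to the extrinsic inputs $\mathbf 1-x$ and $-x$. In the empirical limit, $(z_0,z_*)$ is centered Gaussian and independent of $x$, with covariance
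$$\frac{\theta^2+\theta^4B^{rs}}{1-\theta^4},\qquad B^{00}=1+\mathbb EX^2,\quad B^{0*}=B^{**}=\mathbb EX^2 .$$
Since $\mathbb EX=0$, both $\operatorname{av}(z_*)$ and $\operatorname{av}(m_*)$ tend to zero. In the limit law, $\operatorname{Var}e=\operatorname{Cov}(e,z_0)=\rho$, where $\rho=\theta^4/(1-\theta^4)$.

As $V$ is symmetric, $\operatorname{av}(Vk)=\operatorname{av}(ek)$. Integration by parts gives $\mathbb E[ef']=\rho\,\mathbb Ef''$ and $\mathbb E[e^2f'']=\rho\,\mathbb Ef''+\rho^2\,\mathbb Ef''''$. Since $f''''=\theta^4f$,
$$\operatorname{av}(Vk)\xrightarrow{p}-\rho^2\theta^3\,\mathbb Ef(y).$$
At $\epsilon=0$ the limit law of $y$ is centered Gaussian, so $\mathbb Ef(y)>0$. By continuity it stays bounded away from zero for small $\epsilon$. Averaging (14) now gives $\operatorname{av}(h_1)\le-c\epsilon$ with probability tending to one. ∎

## VII. Conclusion

For predictable precisions, the dynamic theorem of [1] follows from the splitting (3) and the energy estimate (13). The temporal covariance is the solution of the linear system (9).

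Sample posterior variances introduce a reaction term that can bias the cavity even for a constant profile. Theorem 2 identifies the form of this term. We have not derived a closed recursion for its coefficients.

## Appendix: Proof of Theorem 2

The proof repeats (13) after projecting out the earlier iterates. We first need a class that contains the iterates when the precisions are random.

### A. A Class Closed under the Recursion

Define *elementary* vectors recursively. On the signal side they are the vectors $g(x,\mathcal CU)$, where $g$ is smooth and $U$ is a finite, possibly empty, list of elementary measurement-side vectors. On the measurement side use $w$ and $\mathcal R$ instead.

Let $\mathcal H$ be their closure. It contains $x$ and $w$. Its members are UI, being limits of bounded vectors. By Lemma 1(b), it is preserved by regular maps.

**Lemma 6.** We have $\mathcal H\subset\mathcal L$, and $\mathcal H$ is preserved by $\mathcal C,\mathcal R,\bar A,\bar A^{\mathsf T}$.

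*Proof.* Let $m=g(x,\mathcal CU)$ be elementary, and suppose inductively that $U,\mathcal CU\in\mathcal L$. Then $m\in\mathcal L$. Take $\xi\approx\mathcal CU$ from Lemma 3 and put $D_s=\mathbb E\,\partial_{\xi_s}g(x,\xi)$.

For $\psi\in\mathcal S$, integration by parts in each column and (2) give
$$\langle\mathcal C\psi,m\rangle=\sum_s\langle D_s\,\mathcal C\psi,\mathcal Cu_s\rangle+o(1)=\sum_s\langle\psi,(\sigma D_s)u_s\rangle+o(1).$$
By (3), the vector $\bar Am-\mathcal Rm-\sum_s(\sigma D_s)u_s$ is asymptotically orthogonal to $\mathcal S$. It belongs to $\mathcal S$, so it is $\approx0$.

Lemma 1(a) now gives $\mathcal Rm\in\mathcal L$, which continues the induction. By Lemma 3, $\mathcal Rm$ is UI, so it is the limit of its smooth truncations, which are elementary. Thus $\mathcal Rm$ and $\bar Am$ lie in $\mathcal H$. Symmetry and boundedness of the operators finish the proof. ∎

### B. The Projected Energy Estimate

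Let $\mathcal G_t$ be the closure of the smooth maps of $(x,\mathcal Cu_0,\dots,\mathcal Cu_{t-1})$. Define $\mathcal G_t'$ likewise from $(w,\mathcal Rm_0,\dots,\mathcal Rm_{t-1})$. The induction hypothesis is
$$\gamma_t,b_t\in\mathcal G_t,\qquad m_s\in\mathcal G_t\cap\mathcal H,\quad u_s\in\mathcal G_t'\cap\mathcal H\quad(s<t).$$
It holds at $t=0$. It implies that $\mathcal G_t,\mathcal G_t'\subset\mathcal H$ and that both are preserved by regular maps. We may pass to subsequences, since it suffices to prove the conclusions along some subsequence of every subsequence. We drop the index $t$ from $\gamma,b,m,u$.

*Step 1: the solution lies in $\mathcal H$.* The spectrum of $H=\bar A^{\mathsf T}\bar A+\operatorname{diag}\gamma$ lies in a fixed compact positive interval. For small $c>0$, the series $\sum_k c(I-cH)^k(\bar A^{\mathsf T}w+b)$ therefore converges geometrically. Its terms lie in $\mathcal H$ by Lemma 6. Its sum equals $m$ when $\|A\|\le C_0$, and (12) controls the complementary event. Hence $m\in\mathcal H$, and $u\approx w-\bar Am\in\mathcal H$.

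*Step 2: the row response is deterministic.* By (5) and Lemma 1(c), $P(\gamma)\approx P:=\mathbb EP(\gamma)$. Put $T=1/(\gamma+\sigma^{\mathsf T}P)\in\mathcal G_t$. Then
$$T\approx T(\gamma),\qquad 1/P\approx1+\sigma\,\mathbb ET,\qquad \sigma^{\mathsf T}P\le\kappa/T .$$
The errors in the first two relations are bounded, so they remain negligible after multiplication by UI vectors.

*Step 3: projection.* Let $\mathcal M$ and $\mathcal U$ be the closures of the sums $\sum_{s<t}D_sm_s$ and $\sum_{s<t}D_su_s$ with bounded deterministic coefficients. We choose $\omega\in\mathcal M$ and $\omega'\in\mathcal U$ so that
$$\phi=m-T(b+\mathcal Cu+\omega),\qquad \psi=u-P(w-\mathcal Rm+\omega')$$
are asymptotically orthogonal to $\mathcal M$ and $\mathcal U$, respectively.

To construct $\omega$, minimize $\langle\phi/T,\phi\rangle$ over coefficients bounded by an integer $K$. Pass to a subsequence on which these minima converge for every $K$. By the parallelogram law, the minimizers are Cauchy in $K$ for $\|\cdot\|_*$. Letting $K$ grow slowly with $N$ gives their limit $\omega$, and minimality gives the orthogonality. The construction of $\omega'$ is the same. By Lemma 6, $\phi,\psi\in\mathcal H$.

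*Step 4: the energy estimate.* Apply Lemma 3 to $(u_0,\dots,u_t,\psi)$. For $s<t$, the covariance $\sum_i\sigma_{ij}\mathbb E[\psi_iu_{s,i}]$ tends to zero uniformly in $j$, by Step 3. Gaussian integration by parts, first for smooth maps and then for their limits, therefore gives
$$\langle a,\mathcal C\psi\rangle=o(1)\qquad(a\in\mathcal G_t).$$
Together with (2), it also gives, for $u'\in\{u,\psi\}$,
$$\langle T\,\mathcal Cu',\mathcal C\psi\rangle=\langle(\mathbb ET)\,\mathcal Cu',\mathcal C\psi\rangle+o(1)=\langle(\sigma\,\mathbb ET)u',\psi\rangle+o(1).$$
Symmetrically, $\langle a',\mathcal R\phi\rangle=o(1)$ for $a'\in\mathcal G_t'$.

Since $\langle\omega,\phi\rangle$ and $\langle\omega',\psi\rangle$ vanish in the limit, the computation of (13) now reads, up to $o(1)$,
$$\begin{aligned}\langle\phi/T,\phi\rangle&=\langle\psi+P(w+\omega'),\mathcal R\phi\rangle=\langle\psi,\mathcal R\phi\rangle,\\ \langle\psi/P,\psi\rangle&=-\langle\phi+T(b+\omega),\mathcal C\psi\rangle=-\langle\phi,\mathcal C\psi\rangle .\end{aligned}$$
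With $\alpha,\beta$ as in Proposition 2, we again get $\alpha^2\le\sqrt\kappa\,\alpha\beta$ and $\beta^2\le\alpha\beta$. Hence $\phi\approx0$ and $\psi\approx0$.

*Step 5: closure.* It follows that $z_t\approx\mathcal Cu_t+\omega$, that $m_t,z_t\in\mathcal G_{t+1}$, and that $u_t\in\mathcal G_{t+1}'$. The vector $\pi_t\approx\operatorname{Proj}(\sigma^{\mathsf T}P)$ is asymptotically deterministic. Both $\gamma_{t+1}$ and $b_{t+1}$ are regular maps of $(x,z_t,\pi_t)$, so they lie in $\mathcal G_{t+1}$. This completes the induction.

Lemma 3 replaces $\mathcal Cu_t$ by $\xi_t$, and $\omega$ has the required form by construction. All iterates are UI members of $\mathcal L$, which gives admissibility and concentration. Lemma 5 gives assertion 1). ∎
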